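\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sym}{\mathbb{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\conv}{\mathsf{conv}}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\inv}{inv}

\begin{document}
\title{On the Number of Matrices Needed to Convexify a Spectral Set}
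\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $\lambda$ be the eigenvalue map on $n\times n$ symmetric matrices and let $\cC\subseteq\R^n$ be compact and convex. If $\cC$ is not permutation-invariant, then $\lambda^{-1}(\cC)$ is usually non-convex, and its convex hull has a known description. We ask how many matrices of $\lambda^{-1}(\cC)$ must be combined to reach every point of that hull. We determine this number up to an additive error of three, in every dimension, when $\cC$ is a point, a strictly convex body or a generic polytope. The upper bound holds for every $\cC$. The answer only involves means of consecutive eigenvalues, and it is exact for a single spectrum with monotone gaps. As consequences, we obtain dimension-free bounds under gap constraints, and an extension of the Berenstein--Zelevinsky theorem on $V(\rho)\otimes V(\rho)$ to all highest weights of $GL_n$.
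\end{abstract}

\section{Introduction}

This work concerns the size of the convex combinations that convexify a spectral set. Let $\Sym^n$ be the space of real symmetric $n\times n$ matrices, and let $\lambda(X)$ list the eigenvalues of $X\in\Sym^n$ in non-increasing order. The triple $(\Sym^n,\R^n,\lambda)$ is the model example of a FTvN system~\cite{Gowda}. The range of $\lambda$ and its polar cone are
\[
\cK=\{u:u_1\ge\cdots\ge u_n\},\qquad
\cK^\circ=\Big\{y:\sum_{i\le l}y_i\le0\ \ \forall\,l<n,\ \ \sum_{i\le n}y_i=0\Big\}.
\]
Zhao~\cite{Zhao} described the convex hull of the spectral set $\lambda^{-1}(\cC)$ without assuming any invariance of $\cC\subseteq\R^n$, extending the results of~\cite{KTR}. When $\cD:=\cC\cap\cK$ is nonempty and convex, Theorem~3.1 and Lemma~3.1 of~\cite{Zhao} give
\begin{equation}\label{eq:zhao}
\conv\lambda^{-1}(\cC)=\lambda^{-1}(\cD+\cK^\circ)=\bigcup_{u\in\cD}\conv\lambda^{-1}(u).
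\end{equation}

Formula~\eqref{eq:zhao} tells us which matrices are mixtures of feasible ones, but not how many feasible matrices a mixture requires. Write $\conv_k$ for the set of convex combinations of at most $k$ points, and define the Carath\'eodory number
\[
N(\cC):=\min\{k:\conv_k\lambda^{-1}(\cC)=\conv\lambda^{-1}(\cC)\},\qquad N(u):=N(\{u\}).
\]
\emph{Which feature of $\cC$ determines $N(\cC)$?} For convex $\cC$ this question only arises in the non-invariant case, since otherwise $\lambda^{-1}(\cC)$ is already convex.

The general bound is $N(u)\le n$ (see~\cite{Zhan}), and hence $N(\cC)\le n$ by~\eqref{eq:zhao}. It is attained at $u=(1,0,\ldots,0)$. At the other extreme, $N(\rho)=2$ for $\rho=(n-1,\ldots,1,0)$ and $n\ge2$. This follows from the theorem of Berenstein and Zelevinsky~\cite{BZ}, which settled Kostant's conjecture on $V(\rho)\otimes V(\rho)$ in type~A; see~\cite{CKM,BJ} for other types and for multiples of $\rho$. Sanyal, Sottile and Sturmfels~\cite[Question~3]{SSS} asked for the Carath\'eodory numbers of convex hulls of single orbits of compact groups. Dimension-free bounds are known if an approximation error is allowed~\cite{NRS}.

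The closest work is that of Tsanov~\cite{Tsanov}, who studied $N(u)$ for a single coadjoint orbit. He proved that its sublevel sets are rational polyhedral cones, by relating them to the Littlewood--Richardson cone. The latter is cut out by Horn's long and recursively defined list of inequalities. To our knowledge, no explicit estimate of $N(u)$ for general $u$ was available, even up to a constant factor, and the dependence of $N(\cC)$ on a non-invariant set $\cC$ has not been studied.

\subsection{Main Contributions}

Call a string of consecutive entries of $u\in\cK$ a \emph{window}. Let $T(u)$ be the least $k$ with the following property: deleting one entry from the left and $k-1$ entries from the right of a window never lowers its mean, and deleting $k-1$ from the left and one from the right never raises it. We have three contributions.
\begin{enumerate}[label=(\alph*)]
\item We prove that $T(u)\le N(u)\le T(u)+3$ for all $n$ and all $u\in\cK$, and that $N(u)=T(u)$ if the gaps of $u$ are monotone (cf.~Theorem~\ref{thm:orbit}). Thus, at the price of three more matrices, fewer than $n^2$ explicit inequalities replace Horn's list.
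\item We extend the upper bound to every $\cC$ with $\cC\cap\cK$ compact and convex, and the lower bound to a class that includes all strictly convex bodies and generic polytopes (cf.~Theorem~\ref{thm:set}).
\item We show that $\sqrt{2\kappa}+O(1)$ matrices suffice, and may be needed, when the eigenvalue gaps are within a factor $\kappa$ of each other. We also give an explicit tensor power of each irreducible representation of $GL_n$ that contains every component allowed by the dominance order (cf.~Section~\ref{sec:special}).
\end{enumerate}
The constant $3$ cannot be replaced by $0$ (cf.~Example~\ref{eg:gap}). We do not know whether it can be replaced by $1$ or $2$.

\subsection{Notations}

Let $[n]:=\{1,\ldots,n\}$ and $\mathbf 1:=(1,\ldots,1)$. For $u\in\cK$, let $\bar u$ be the mean of its entries, let $M(a,b)$ be the mean of $u_a,\ldots,u_b$, and let $u^*:=(-u_n,\ldots,-u_1)$. The \emph{gaps} of $u$ are the numbers $u_i-u_{i+1}$. For an interval $B\subseteq[n]$, we write $u_B:=(u_i)_{i\in B}$. The \emph{blocks} of $\gamma\in\cK$ are the maximal intervals on which $\gamma$ is constant. We use the symbol $\lambda$ for matrices of every size, and $|\Lambda|$ for the area of $\Lambda\subseteq\R^2$.

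\section{Preliminaries}

We first record the two classical results that we use besides~\eqref{eq:zhao}.

\begin{lemma}[Fan, Theobald~\cite{Theobald}]\label{lem:fan}
For $\gamma\in\cK$ and $X\in\Sym^n$, we have $\ip{\Diag(\gamma)}{X}\le\ip{\gamma}{\lambda(X)}$. Equality holds if and only if $X=\bigoplus_BX_B$ is block diagonal along the blocks $B$ of $\gamma$, with $\lambda(X_B)=\lambda(X)_B$.
\end{lemma}

For $I\subseteq[n]$, let $\inv(I)$ be the number of pairs $i<j$ with $i\notin I$ and $j\in I$. Define
\[
\cH_m:=\{(\lambda(X_1),\ldots,\lambda(X_m),\lambda(X_1+\cdots+X_m)):X_1,\ldots,X_m\in\Sym^n\}.
\]
For integral $u\in\cK$, let $V(u)$ be the irreducible representation of $GL_n(\mathbb C)$ with highest weight $u$. The next lemma is the solution of Horn's problem by Klyachko~\cite{Klyachko} and Knutson and Tao~\cite{KT}.

\begin{lemma}[{\cite[Theorems 1 and 3, and Section 10]{Fulton}}]\label{lem:horn}
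Let $m\ge2$. The set $\cH_m$ consists of the tuples $(u^1,\ldots,u^m,v)\in\cK^{m+1}$ that satisfy $\bar v=\bar u^1+\cdots+\bar u^m$ and a finite list of inequalities
\[
\sum_{j\in J}v_j\le\sum_{l=1}^m\sum_{i\in I_l}u^l_i .
\]
In each of them, the sets $I_1,\ldots,I_m,J$ have a common size $r\in[n-1]$, and $\sum_l\inv(I_l)=\inv(J)$. An integral tuple lies in $\cH_m$ if and only if $V(v)$ occurs in $V(u^1)\otimes\cdots\otimes V(u^m)$.
\end{lemma}

In particular, $\cH_m$ is a convex cone (trivially so for $m=1$). This lets us take all the weights in a convex combination equal, and all the spectra equal as well.

\begin{lemma}\label{lem:equal}
Let $\cD\subseteq\cK$ be nonempty, compact and convex, and define
\[
\cD_k:=\{v\in\cK:\exists\,u\in\cD\ \text{ s.t. }(u,\ldots,u,kv)\in\cH_k\}.
\]
Then $\cD_k$ is compact and convex, and $\conv_k\lambda^{-1}(\cD)=\lambda^{-1}(\cD_k)$. Each matrix in this set is the arithmetic mean of $k$ matrices with a common spectrum $u\in\cD$.
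\end{lemma}

\begin{proof}
Let $X=\sum_{i=1}^kt_iX_i$ be a convex combination with $\lambda(X_i)=u^i\in\cD$, so that $(t_1u^1,\ldots,t_ku^k,\lambda(X))\in\cH_k$. Averaging over the permutations of the first $k$ components gives $(u/k,\ldots,u/k,\lambda(X))\in\cH_k$, where $u:=\sum_it_iu^i\in\cD$. Hence $\lambda(X)\in\cD_k$. Conversely, if $\lambda(X)\in\cD_k$, then a conjugate of $X$ is a mean of $k$ matrices with a common spectrum in $\cD$, and so is $X$. Finally, $\cD_k$ is convex because $\cH_k$ and $\cD$ are, and it is the image under $\lambda$ of a compact set.
\end{proof}

\begin{definition}[Centering Number]
For $u\in\cK$, let $Z(u)$ be the least $k$ such that $\bar uI\in\conv_k\lambda^{-1}(u)$.
\end{definition}

This number also appears in~\cite{Tsanov}. Averaging the cyclic shifts of $\Diag(u)$ shows that $Z(u)\le n$.

\begin{definition}[Trimming Index]
For $u\in\cK$, let $T(u)$ be the least $k\ge1$ such that
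\begin{equation}\label{eq:trim}
M(a+k-1,\,b-1)\le M(a,b)\le M(a+1,\,b-k+1)\quad\text{for all }a,b\in[n]\text{ with }b-a\ge k.
\end{equation}
\end{definition}

\begin{remark}\label{rmk:T}
Since $u$ is non-increasing, each inequality in~\eqref{eq:trim} gets weaker as $k$ grows, and the condition is vacuous for $k\ge n$. So $T(u)\le k$ if and only if~\eqref{eq:trim} holds, which is a closed condition on $u$. Also, $T(u^*)=T(u+t\mathbf 1)=T(u)$ for $t\in\R$, and the same holds for $Z$. For every interval $B$ we have $T(u_B)\le T(u)$. For a single window, \eqref{eq:trim} resembles the mean condition in the theory of complete mixability~\cite{WW}, which deals with commuting summands.
\end{remark}

\section{Main Results}

All of our upper bounds come from the following theorem.

\begin{theorem}\label{thm:main}
For every $u\in\cK$, we have $Z(u)\le T(u)+3$. If the gaps of $u$ are monotone, then $Z(u)\le T(u)$.
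\end{theorem}

If $T(u)=1$, then $u$ is constant and $Z(u)=1$. So until the end of the proof, we assume that $k:=T(u)\ge2$ and $\bar u=0$. We identify a vector in $\R^n$ with the step function on $[0,1]$ that equals its $i$-th entry on $(\frac{i-1}n,\frac in)$, and we write $f$ for the step function of $u$. Thus $f$ is non-increasing and $\int_0^1f=0$.

The proof uses four lemmas. The first turns each Horn inequality into a region of small area in the unit square. The next two prove the inequality whenever the region fits under a certain polygonal path. The last shows that a region that does not fit must have large area.

For $\sigma\in[0,1]^n$, put $p:=\int_0^1\sigma$, $q:=1-p$ and
\begin{equation}\label{eq:I}
\cI(\sigma):=\iint_{s<t}\sigma(s)(1-\sigma(t))\,ds\,dt=\int_0^1(1-s)\sigma(s)\,ds-\frac{p^2}2.
\end{equation}

\begin{lemma}\label{lem:crit}
Let $m\ge2$. Suppose that $\int_0^1\sigma f\le0$ for all $\sigma\in[0,1]^n$ with $nq\in[n-1]$ and $\cI(\sigma)\le pq/m$. Then $Z(u)\le m$.
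\end{lemma}

\begin{proof}
We show that $(u,\ldots,u,0)\in\cH_m$. Take an inequality from Lemma~\ref{lem:horn}. Let $\sigma^l$ be the indicator vector of $[n]\setminus I_l$, and let $\sigma:=\frac1m\sum_l\sigma^l$. Since $\bar u=0$, the inequality reads $\int_0^1\sigma f\le0$. Each $\sigma^l$ has $q=r/n$ and $\cI(\sigma^l)=\inv(I_l)/n^2$. By~\eqref{eq:I}, $\cI$ is affine once $q$ is fixed. Hence $\cI(\sigma)=\inv(J)/(mn^2)\le r(n-r)/(mn^2)=pq/m$, and the hypothesis applies.
\end{proof}

\begin{lemma}\label{lem:nested}
Let $L=j/n$ with $j\in[n]$, and let $\mu:=M(1,j)$. Then for all $\alpha\in[0,L/k]$,
\[
G_L(\alpha):=\int_0^\alpha(f-\mu)+\int_{L-(k-1)\alpha}^L(f-\mu)\le0 .
\]
\end{lemma}

\begin{proof}
Note that $G_L(\alpha)=-\int_\alpha^{L-(k-1)\alpha}(f-\mu)$, so $G_L(L/k)=0$. For an integer $i$ with $0\le i<j/k$, applying the right inequality in~\eqref{eq:trim} $i$ times gives $M(i+1,\,j-(k-1)i)\ge\mu$, that is, $G_L(i/n)\le0$. Between two consecutive points among these, $f(\alpha)$ is constant, so
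\[
G_L'(\alpha)=f(\alpha)+(k-1)f(L-(k-1)\alpha)-k\mu
\]
is non-decreasing. Thus $G_L$ is convex on each such interval, and hence nonpositive.
\end{proof}

Given $\sigma\in[0,1]^n$ with $0<p<1$, consider the monotone path from $(0,0)$ to $(1,1)$ defined by
\[
x(t):=\frac1q\int_0^t(1-\sigma),\qquad y(t):=\frac1p\int_0^t\sigma,\qquad\text{so that}\quad qx(t)+py(t)=t.
\]
Let $\Lambda$ be the region under this path, namely the set of $(x,y)\in[0,1]^2$ such that $x\ge x(t)$ and $y\le y(t)$ for some $t$. Let $\Lambda^*$ be its image under the reflection $(x,y)\mapsto(1-y,1-x)$. Both sets are compact, contain $(0,0)$, and are closed under moving right or down within the square. Moreover,
\begin{equation}\label{eq:area}
|\Lambda^*|=|\Lambda|=\int_0^1y(t)x'(t)\,dt=\frac{\cI(\sigma)}{pq}.
\end{equation}
We call $L\in(0,1)$ \emph{admissible} for $\Lambda$ if there exists $s\in[0,1]$ such that
\[
y\le L/k+s\,(x-L/k)\quad\text{for all }(x,y)\in\Lambda\text{ with }x\le L.
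\]
Admissibility for $\Lambda^*$ is defined in the same way.

\begin{lemma}\label{lem:cut}
Let $L=j/n$ with $j\in[n-1]$. If $L$ is admissible for $\Lambda$ and $1-L$ is admissible for $\Lambda^*$, then $\int_0^1\sigma f\le0$.
\end{lemma}

\begin{proof}
Let $s$ and $s'$ be the two slopes, and put $a:=(1-s)L/k$ and $b:=(1-s')(1-L)/k$. Let $\Gamma$ be the monotone polygonal path with successive vertices
\[
(0,0),\quad(0,a),\quad(L,\,L-(k-1)a),\quad(L,L),\quad(L+(k-1)b,\,L),\quad(1-b,1),\quad(1,1).
\]
Its second edge lies on the line that witnesses the admissibility of $L$. Its fifth edge is the reflection of the corresponding segment for $\Lambda^*$. So the points of $\Lambda$ with $x\le L$, and those with $y\ge L$, lie in the region under $\Gamma$. The remaining points of $\Lambda$ lie there too, since $(L,L)\in\Gamma$.

Parametrize $\Gamma$ as $(\tilde x(t),\tilde y(t))$ with $q\tilde x(t)+p\tilde y(t)=t$, and let $\tilde\sigma:=p\tilde y'$, which takes values in $[0,1]$. For each $t$ there is $t'$ with $x(t)\ge\tilde x(t')$ and $y(t)\le\tilde y(t')$. If $t'\le t$, then $y(t)\le\tilde y(t)$. If $t'>t$, then $x(t)\ge\tilde x(t)$, which again gives $y(t)\le\tilde y(t)$. Hence $\int_0^t\sigma\le\int_0^t\tilde\sigma$ for all $t$, with equality at $t=1$. Since $f$ is non-increasing with mean zero, summation by parts yields
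\begin{equation}\label{eq:split}
\int_0^1\sigma f\le\int_0^1\tilde\sigma f=\int_0^L(\tilde\sigma-p)f+\int_L^1(\tilde\sigma-p)f .
\end{equation}

The function $\tilde\sigma$ equals $1$ on $(0,pa)$ and on $(L-(k-1)pa,L)$, and equals a constant $\theta\le1$ in between. Also, $\int_0^L\tilde\sigma=pL$. So with $\mu=M(1,j)$, Lemma~\ref{lem:nested} gives
\[
\int_0^L(\tilde\sigma-p)f=\int_0^L(\tilde\sigma-\theta)(f-\mu)=(1-\theta)\,G_L(pa)\le0 .
\]
The same computation applies to the last integral in~\eqref{eq:split}, with $(\tilde\sigma(t),f(t),p,L,a)$ replaced by $(1-\tilde\sigma(1-t),-f(1-t),q,1-L,b)$. Indeed, $-f(1-t)$ is the step function of $u^*$, and $T(u^*)=k$.
\end{proof}

\begin{lemma}\label{lem:area}
Let $\psi(t):=t(1-t)$, and suppose that $L\in(0,1)$ is not admissible for $\Lambda$.
\begin{enumerate}[label=(\roman*)]
\item We have $|\Lambda|\ge\min\{\psi(L/k),\psi(L)\}$. The same statement holds for $\Lambda^*$.
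\item If, in addition, $L'\in(0,1-L]$ is not admissible for $\Lambda^*$, then
\[
|\Lambda|\ge\min\{\psi((L+L')/k),\ \psi(L),\ \psi(L')\}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Put $c:=L/k$. We claim that $\Lambda$ contains points $(x_1,y_1)$ and $(x_2,y_2)$, with $x_1\le c\le x_2\le L$, on a line through $(c,c)$ of slope $s\in[0,1]$. If $(c,c)\in\Lambda$, take both points equal to $(c,c)$. Otherwise, $c-y$ is bounded below by a positive number on the compact set $\Lambda\cap\{x\le c\}$. So $(c-y)/(c-x)$ attains a minimum $s>0$ on $\Lambda\cap\{x<c\}$, say at $(x_1,y_1)$, and $s\le1$ because $(0,0)\in\Lambda$. No point of $\Lambda$ with $x\le c$ lies above the line of slope $s$ through $(c,c)$. Since $L$ is not admissible, some point of $\Lambda$ with abscissa $x_2\in(c,L]$ does. Moving it down to the line proves the claim.

Thus $\Lambda$ contains $\Sigma:=([x_1,1]\times[0,y_1])\cup([x_2,1]\times[0,y_2])$, where $y_2\in[c,L]$. Put $d:=c-x_1\in[0,c]$. Using $y_1=c-sd$ and $y_2=c+s(x_2-c)$, we get
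\[
|\Sigma|=y_1(x_2-x_1)+y_2(1-x_2)=\psi(c)+dy_1+(y_2-c)(1-x_2-d)\ge\ell(y_2),
\]
where $\ell(y):=\psi(c)+(y-c)(1-L-c)$. The affine function $\ell$ agrees with $\psi$ at $c$ and at $L$, which proves~(i).

For (ii), construct $c'$, $\Sigma'$, $y_2'$ and $\ell'$ from $\Lambda^*$ and $L'$ in the same way. The set $\Sigma$ lies in $\{y\le y_2\}$, and the reflection of $\Sigma'$ lies in $\Lambda\cap\{x\ge1-y_2'\}$. They overlap in area at most $y_2y_2'$, so
\[
|\Lambda|\ge\ell(y_2)+\ell'(y_2')-y_2y_2' .
\]
The right side is affine in each of $y_2\in[c,L]$ and $y_2'\in[c',L']$. It is therefore at least $\psi(y)+\psi(y')-yy'$ for some $y\in\{c,L\}$ and $y'\in\{c',L'\}$. Finally,
\[
\psi(y)+\psi(y')-yy'=\psi(y+y')+yy'=\psi(y)+y'(1-y-y')=\psi(y')+y(1-y-y'),
\]
and $y+y'\le1$. These three expressions handle the cases $(y,y')=(c,c')$, $y=L$ and $y'=L'$, respectively.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
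We first show that $Z(u)\le k+3$. Since $Z(u)\le n$, we may assume that $n\ge k+4$. Put $j_0:=\lceil n/(k+1)\rceil\ge2$. If $j_0=2$, then $kj_0/(n-j_0)\le2k/(k+2)$. If $j_0\ge3$, then $n-j_0\ge(j_0-1)k$, and so $kj_0/(n-j_0)\le3/2$. In both cases $kj_0/(n-j_0)\le2-1/k$. It follows that $j_0<n-j_0$ and that $(n-j_0)/(kn)\ge1/\omega$, where $\omega:=k+2-1/k$. Note that $1/\psi(1/\omega)=\omega+1+1/(\omega-1)<k+3$, and that $\psi(1/(k+1))=k/(k+1)^2>1/(k+3)$. As $\psi$ is increasing on $[0,1/2]$ and symmetric about $1/2$, we obtain
\begin{equation}\label{eq:psi}
\psi(t)>\frac1{k+3}\quad\text{for all }t\in\Big[\frac{n-j_0}{kn},\frac1k\Big]\cup\Big[\frac{j_0}n,\frac{n-j_0}n\Big].
\end{equation}

Take $\sigma$ as in Lemma~\ref{lem:crit} with $m=k+3$, so that $|\Lambda|\le1/(k+3)$ by~\eqref{eq:area}. By~\eqref{eq:psi} and Lemma~\ref{lem:area}(i), the number $(n-j_0)/n$ is admissible for both $\Lambda$ and $\Lambda^*$. Let $j$ be the least integer in $[j_0,n-j_0]$ such that $j/n$ is admissible for $\Lambda$. We claim that $(n-j)/n$ is admissible for $\Lambda^*$. We have just seen this when $j=j_0$. If $j>j_0$ and the claim fails, then Lemma~\ref{lem:area}(ii) applies with $L=(j-1)/n$ and $L'=(n-j)/n$. By~\eqref{eq:psi} it gives $|\Lambda|>1/(k+3)$, a contradiction. Now Lemma~\ref{lem:cut} yields $\int_0^1\sigma f\le0$, and Lemma~\ref{lem:crit} yields $Z(u)\le k+3$.

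Next, suppose that the gaps are monotone. Replacing $u$ by $u^*$ if necessary, we may assume that $i\mapsto u_i$ is convex. Take $\sigma$ as in Lemma~\ref{lem:crit} with $m=k$. Put $r:=nq$, and write $(n-r)/k=a+\theta$ with $a$ an integer and $\theta\in[0,1)$; note that $a+r+1\le n$. Let $\tau\in[0,1]^n$ be the convex combination, with weights $1-\theta$ and $\theta$, of the indicator vectors of
\[
[n]\setminus\{a+1,\ldots,a+r\}\quad\text{and}\quad[n]\setminus\{a+2,\ldots,a+r+1\}.
\]
Then $\int_0^1\tau=p$, and $\int_0^1\tau f=G_1(p/k)\le0$ by Lemma~\ref{lem:nested}. Also, $\cI(\tau)=(a+\theta)r/n^2=pq/k\ge\cI(\sigma)$, so~\eqref{eq:I} gives $\sum_ii\tau_i\le\sum_ii\sigma_i$. Let $g$ be the affine function that agrees with $u$ at $a+1$ and $a+r+1$. As $g$ is non-increasing, $\sum_i(\tau_i-\sigma_i)g(i)\ge0$. Strictly between these two indices we have $\tau_i=0$ and $u_i\le g(i)$, while outside them $\tau_i=1$ and $u_i\ge g(i)$. So $\sum_i(\tau_i-\sigma_i)(u_i-g(i))\ge0$. Adding the last two inequalities gives $\int_0^1\sigma f\le\int_0^1\tau f\le0$, and hence $Z(u)\le k$.
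\end{proof}

\subsection{First Result}

We now return to the whole convex hull, starting with a single spectrum.

\begin{theorem}\label{thm:orbit}
For every $u\in\cK$, we have
\[
T(u)\le N(u)\le T(u)+3 .
\]
If the gaps of $u$ are monotone, then $N(u)=T(u)$.
\end{theorem}

We give two examples before the proof.

\begin{example}
Let $1\le d<n$ and $u_i:=\binom{n-i}{d}$. Then $N(u)=d+1$, whatever the value of $n$. The cases $d=1$ and $d=n-1$ are the two extremes mentioned in the introduction.

Indeed, the gaps are monotone, and the last $d+1$ entries $(1,0,\ldots,0)$ violate~\eqref{eq:trim} for $k=d$. Since $u$ is convex, the left inequality in~\eqref{eq:trim} already holds for $k=2$. By Vandermonde's identity, a window of length $l>d+1$ is a nonnegative combination of the vectors $\big(\binom{l-i}{j}\big)_{i\in[l]}$ with $0\le j\le d$. Each of these satisfies $M(1,l)=\binom{l}{j+1}/l=M(2,l-j)\le M(2,l-d)$. So $T(u)=d+1$.
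\end{example}

\begin{example}\label{eg:gap}
The equality $N(u)=T(u)$ can fail. For $u=(3,3,1,0,0)$, a direct check gives $T(u)=3$. If $N(u)\le3$, then by Lemma~\ref{lem:equal}, $X_1+X_2+X_3=\frac{21}5I$ for some $X_i\in\lambda^{-1}(u)$. The top eigenspaces of the $X_i$ are three planes in $\R^5$, so their sum is not direct. Hence some plane $E$ contains a nonzero vector from each of them. The compression of each $X_i$ to $E$ has trace at least $3$, which gives $9\le42/5$. This is false, so $N(u)\ge4$.
\end{example}

The proof of Theorem~\ref{thm:orbit} reduces $N$ to $Z$. We state the reduction for general sets, as we need it again in Section~\ref{sec:second}. Until the end of that section, $\cD=\cC\cap\cK$ is nonempty, compact and convex, and $\cF_\gamma$ denotes the set of maximizers of $\ip{\gamma}{\cdot}$ over $\cD$.

\begin{lemma}\label{lem:face}
Let $k=N(\cC)$, $\gamma\in\cK$ and $u\in\cF_\gamma$. For each block $B$ of $\gamma$, let $Y_B\in\conv\lambda^{-1}(u_B)$. Then there exists $u'\in\cF_\gamma$ such that $Y_B\in\conv_k\lambda^{-1}(u'_B)$ for every block $B$.
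\end{lemma}

\begin{proof}
The matrix $Y:=\bigoplus_BY_B$ lies in $\conv\lambda^{-1}(u)$. By Lemma~\ref{lem:equal}, $Y=\frac1k\sum_{i=1}^kX_i$, where the $X_i$ have a common spectrum $u'\in\cD$. By Lemma~\ref{lem:fan},
\[
\ip{\gamma}{u}=\ip{\Diag(\gamma)}{Y}=\frac1k\sum_{i=1}^k\ip{\Diag(\gamma)}{X_i}\le\ip{\gamma}{u'}\le\ip{\gamma}{u}.
\]
So $u'\in\cF_\gamma$, and each $X_i$ is block diagonal with blocks in $\lambda^{-1}(u'_B)$.
\end{proof}

\begin{prop}\label{prop:red}
With $B$ ranging over the blocks of $\gamma$, we have
\[
N(\cC)=\max_{\gamma\in\cK}\ \min_{u\in\cF_\gamma}\ \max_B\ Z(u_B).
\]
In particular, $N(u)$ is the maximum of $Z(u_B)$ over all intervals $B\subseteq[n]$.
\end{prop}

We claim no novelty for the single-orbit cases of Proposition~\ref{prop:red} and Lemma~\ref{lem:equal}; compare~\cite{Tsanov}. Passing to block averages is also a main step in~\cite{CKM}.

\begin{proof}
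Taking $Y_B=\overline{u_B}\,I$ in Lemma~\ref{lem:face} shows that $N(\cC)$ is at least the right side, which we denote by $k$. For the converse, by~\eqref{eq:zhao} and Lemma~\ref{lem:equal}, it suffices to show that every $w\in(\cD+\cK^\circ)\cap\cK$ lies in the compact convex set $\cD_k$.

Fix $\xi\in\R^n$, and take its Moreau decomposition $\xi=\gamma+\eta$, where $\gamma\in\cK$, $\eta\in\cK^\circ$ and $\ip{\gamma}{\eta}=0$. Every term of
\[
0=\ip{\gamma}{\eta}=\sum_{l<n}(\gamma_l-\gamma_{l+1})(\eta_1+\cdots+\eta_l)
\]
is nonpositive, so $\eta$ sums to zero on each block of $\gamma$. Choose $u\in\cF_\gamma$ with $Z(u_B)\le k$ for all blocks $B$, and let $v\in\cK$ be obtained by averaging $u$ over each block. By Lemma~\ref{lem:equal}, each $\overline{u_B}\,I$ is the mean of $k$ matrices in $\lambda^{-1}(u_B)$. Taking direct sums shows that $v\in\cD_k$. Since $\ip{\eta}{w}\le0=\ip{\eta}{v}$, we have
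\[
\ip{\xi}{w}\le\ip{\gamma}{w}\le\ip{\gamma}{u}=\ip{\gamma}{v}=\ip{\xi}{v}.
\]
Thus no $\xi$ strictly separates $w$ from $\cD_k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:orbit}]
Both upper bounds follow from Proposition~\ref{prop:red} and Theorem~\ref{thm:main}, because $T(u_B)\le T(u)$ and windows inherit monotone gaps.

For the lower bound, let $k=N(u)$, and let $w$ be a window of length $l>k$. By Proposition~\ref{prop:red} and Lemma~\ref{lem:equal}, $X_1+\cdots+X_k=k\bar wI$ for some $X_i\in\lambda^{-1}(w)$. Choose a $k$-dimensional subspace that contains a top eigenvector of each $X_i$. The compression of $X_i$ to this subspace has trace at least $w_1$ plus the sum of the $k-1$ smallest entries of $w$. Summing over $i$ gives
\[
w_1+(w_{l-k+2}+\cdots+w_l)\le k\bar w .
\]
So deleting these $k$ entries does not lower the mean, which is the right inequality in~\eqref{eq:trim}. The same argument for the matrices $-X_i$ gives the left one.
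\end{proof}

\subsection{Second Result}\label{sec:second}

Proposition~\ref{prop:red} suggests how to define the trimming index of a set, namely
\[
T(\cC):=\max_{\gamma\in\cK}\ \min_{u\in\cF_\gamma}\ \max_B\ T(u_B),
\]
where $B$ again ranges over the blocks of $\gamma$. This definition involves no matrices. We call $\cC$ \emph{nondegenerate} if every $\gamma\in\cK$ is a limit of vectors $\gamma'\in\cK$ that have the same blocks as $\gamma$ and for which $\cF_{\gamma'}$ is a single point.

\begin{theorem}\label{thm:set}
Let $\cC\cap\cK$ be nonempty, compact and convex.
\begin{enumerate}[label=(\roman*)]
\item Every matrix in $\conv\lambda^{-1}(\cC)$ is the arithmetic mean of $T(\cC)+3$ matrices with a common spectrum in $\cC$.
\item If $\cC$ is nondegenerate, then $T(\cC)\le N(\cC)\le T(\cC)+3$.
\end{enumerate}
\end{theorem}

\begin{remark}
Besides single points, the following sets are nondegenerate.
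\begin{enumerate}[label=(\roman*)]
\item \emph{Strictly convex bodies}, such as ellipsoids. Let $\gamma\in\cK\setminus\{0\}$. If $\cF_\gamma$ had two points, their midpoint $w$ would be interior to $\cC$. Then $w+\varepsilon\gamma\in\cD$ for small $\varepsilon>0$, contradicting $w\in\cF_\gamma$. For $\gamma=0$, take $\gamma'=\varepsilon\mathbf 1$.
\item \emph{Polyhedra $\{u:Au\le b\}$ with generic $A$}, when $\cD$ is nonempty and bounded. The vectors $\mathbf 1$ and $e_i-e_{i+1}$ are linearly independent. So for $A$ outside an algebraic hypersurface, $\mathbf 1$ and any $n-1$ constraint normals of $\cD$ are linearly independent. Then no edge of $\cD$ is orthogonal to $\mathbf 1$, and $\cF_{\gamma+\varepsilon\mathbf 1}$ is a vertex for small $\varepsilon>0$.
\end{enumerate}
\end{remark}

\begin{example}
Let $\cC$ be the Euclidean ball of radius $R$ about $u\in\cK$. For nonzero $\gamma\in\cK$ we have $\cF_\gamma=\{u+R\gamma/\|\gamma\|\}$, and this point differs from $u$ by a constant on each block. Hence $T(\cC)=T(u)$ and $N(\cC)=N(u)$ for every $R$. So two matrices suffice for any ball about $\rho$, although a large ball contains spectra $v$ with $N(v)=n$.
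\end{example}

\begin{remark}
The lower bound in Theorem~\ref{thm:set}(ii) needs some hypothesis. Let $\cC$ be the segment from $(3,0,-1,-2)$ to $(2,1,0,-3)$. A vector with $T\le2$ is an arithmetic progression, and $\cC$ contains none, so $T(\cC)\ge3$. On the other hand, $Z\le2$ for every vector that is symmetric about its mean. If $\gamma$ has one block, the midpoint of $\cC$ is such a vector. If $\gamma$ has a block of size three, then $\cF_\gamma$ restricts on it to $(0,-1,-2)$ or $(2,1,0)$. So $N(\cC)\le2$ by Proposition~\ref{prop:red}.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:set}]
Proposition~\ref{prop:red} and Theorem~\ref{thm:main} give $N(\cC)\le T(\cC)+3$, and then Lemma~\ref{lem:equal} gives~(i). For~(ii), let $k=N(\cC)$ and fix $\gamma\in\cK$. Take $\gamma^j\to\gamma$ with the same blocks as $\gamma$ and with $\cF_{\gamma^j}=\{u^j\}$. Lemma~\ref{lem:face} shows that $N(u^j_B)\le k$ for every block $B$, and so $T(u^j_B)\le k$ by Theorem~\ref{thm:orbit}. Any limit point $u$ of $(u^j)$ lies in $\cF_\gamma$, and $T(u_B)\le k$ by Remark~\ref{rmk:T}. Hence $T(\cC)\le k$.
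\end{proof}

\subsection{Specializing the Results to Gap Constraints and Highest Weights}\label{sec:special}

For $\kappa\ge1$, consider the non-invariant polyhedral cone
\[
\cG_\kappa:=\{u\in\cK:u_i-u_{i+1}\le\kappa\,(u_j-u_{j+1})\ \ \forall\,i,j\in[n-1]\}.
\]

\begin{corollary}
Let $k$ be the least positive integer with $\binom k2\ge\kappa$. If $\cC\cap\cK$ is a nonempty convex subset of $\cG_\kappa$, then $N(\cC)\le k+3$. If $n\ge k$, then $N(u)\ge k$ for some $u\in\cG_\kappa$.
\end{corollary}

\begin{proof}
For the first claim, by~\eqref{eq:zhao} and Theorem~\ref{thm:orbit}, it suffices to show that $T(u)\le k$ for non-constant $u\in\cG_\kappa$. Scale $u$ so that its gaps lie in $[1,\kappa]$. Let $w_0,\ldots,w_{m+k-1}$ be a window with $m\ge1$, and put $g_j:=w_j-w_{j+1}$. The right inequality in~\eqref{eq:trim} asserts that the following quantity is nonpositive:
\[
m\Big(w_0+\sum_{i=1}^{k-1}w_{m+i}\Big)-k\sum_{j=1}^mw_j=\sum_{j=0}^m(m-jk)\,g_j-m\sum_{i=1}^{k-2}(k-1-i)\,g_{m+i}.
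\]
The coefficients on the right sum to $-m(m+k)(k-2)/2$. The positive ones sum to $P(m)$, where $P(m)=m$ for $m\le k$ and $P(m)=m+P(m-k)$ otherwise. By induction, $P(m)\le m(m+k)/(k+1)$. Since $\kappa-1\le(k-2)(k+1)/2$, the quantity is at most
\[
(\kappa-1)P(m)-m(m+k)(k-2)/2\le0 .
\]
The left inequality in~\eqref{eq:trim} follows because $u^*\in\cG_\kappa$.

For the second claim, let $u$ have gaps $(\kappa,1,\ldots,1)$. Then $k\,(M(1,k)-u_2)=\kappa-\binom{k-1}2>0$, so~\eqref{eq:trim} fails with $k-1$ in place of $k$. Hence $N(u)\ge T(u)\ge k$.
\end{proof}

Lastly, let $u\in\cK$ be integral. Every component $V(v)$ of $V(u)^{\otimes k}$ satisfies $v-ku\in\cK^\circ$, that is, $v$ is dominated by $ku$. We call $V(u)^{\otimes k}$ \emph{full} if it contains $V(v)$ for every integral $v\in\cK$ dominated by $ku$. The theorem of~\cite{BZ} says that $V(\rho)^{\otimes2}$ is full.

\begin{corollary}
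Let $u\in\cK$ be integral. Then $V(u)^{\otimes k}$ is full for all $k\ge T(u)+3$, and for all $k\ge T(u)$ if the gaps of $u$ are monotone. If $k<T(u)$, then $V(tu)^{\otimes k}$ is not full for some positive integer $t$.
\end{corollary}

\begin{proof}
Let $\cD=\{u\}$. By~\eqref{eq:zhao} and Lemma~\ref{lem:equal}, the rational polytope $(u+\cK^\circ)\cap\cK$ equals its convex subset $\cD_k$ if and only if $k\ge N(u)$. In that case $(u,\ldots,u,v)\in\cH_k$ for every $v\in\cK$ dominated by $ku$, so $V(u)^{\otimes k}$ is full by Lemma~\ref{lem:horn}. Otherwise, some vertex $w$ of the polytope lies outside $\cD_k$. If $tw$ is integral, then $V(ktw)$ does not occur in $V(tu)^{\otimes k}$. Theorem~\ref{thm:orbit} completes the proof.
\end{proof}

\end{document}
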